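# Safe Learning in Tree-Form Sequential Decision Making: Minimax Regret up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that repeatedly traverses a known decision tree in an unknown stochastic environment. With probability $1-\delta$, its expected cost must stay below a threshold in each of $T$ rounds. Given a strategy with safety margin $\lambda$, Bernasconi et al. (2022) obtain regret of order $N\sqrt{T\log(1/\delta)}/\lambda+N^3\log(1/\delta)/\lambda^4$, where $N$ is the number of sequences. We show that the minimax regret of this *hard-threshold* problem is, up to universal constants,
$$\min\Big\{T,\ \frac1\lambda\sqrt{T\big(N+W\log(1/\delta)\big)}\Big\},$$
where $W\le N$ is the *width* of the tree. The bound has no additive term, no dependence on the depth, and no factor $\log N$ or $\log T$. Our algorithm solves at most one convex program per round. For the *soft-threshold* problem, we obtain regret and cumulative violation of order $\sqrt{NT\log(1/\delta)}$, which is optimal in $N$, $T$, and $\delta$.

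## 1. Introduction

*Tree-form sequential decision making* describes an agent that alternates between choosing actions and receiving signals, as a player does in an extensive-form game. When outcomes also carry costs, the agent may have to respect a safety constraint while it is still learning. An example is an artificial player that must not win too much from a human opponent.

Bernasconi et al. (2022) formalized this setting and showed that regret of order $\sqrt T/\lambda$ is achievable and necessary. Their lower bounds use trees of constant size. This leaves open how the price of safety depends on the tree and on the confidence level. The question matters because the additive term in their bound exceeds $T$ until $T$ is of order $N^3/\lambda^4$.

### 1.1. Original Contributions

We keep the model, feedback, and assumptions of Bernasconi et al. (2022), and we sharpen both of their upper bounds. In the table, payoffs lie in $[0,1]$, $L=\log(10/\delta)$, and universal constants are omitted.

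| Problem | Bernasconi et al. (2022) | This paper |
|---|---|---|
| Hard threshold: regret | $N\sqrt{TL}/\lambda+N^3L/\lambda^4$ | $\sqrt{T(N+WL)}/\lambda$ |
| Soft threshold: regret and violation | $N\sqrt{TL}$ | $\sqrt{NTL}$ |

Our main result is the hard-threshold bound (Theorem 3). Theorem 4 matches it simultaneously in $N$, $W$, $T$, $\lambda$, and $\delta$. Since the confidence level multiplies only the width, a failure probability of $e^{-N/W}$ costs just a constant factor. The margin $\lambda$ can also be replaced by the best margin of any strategy, at an additive price independent of $T$ (Corollary 1).

The main difficulty is to certify the safety of adaptively chosen strategies without a union bound over sequences or rounds. We prove a confidence bound, valid for all strategies at once, that depends on the ratio $r$ between a strategy and the average of the previous ones. We then regularize with a combination of $r^2$ and $-\log r$. The first term pays for the estimation error of the selected strategy, and the second pays for that of the optimal one.

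### 1.2. Related Works

For $K$-armed bandits with a per-round constraint, Pacchiano et al. (2021) obtain regret $\tilde O(\sqrt{KT}/\lambda)$. For constrained MDPs, per-episode safety is studied by Liu et al. (2021), Bura et al. (2022), and Yu et al. (2024). The closest recent work is that of Zuo & Stradi (2026), who allow adversarial losses. With $X$ states, $A$ actions, horizon $H$, and best margin $\lambda^\star$, their regret is $\tilde O\big(H^2X\sqrt{AT}/\lambda^\star+H^2X^3A/(\lambda\lambda^\star)\big)$. These MDP results cover more general dynamics than ours. On trees, their leading terms are at least linear in the number of states and contain depth and logarithmic factors.

Without constraints, square-root dependence on $N$ is known up to logarithmic factors, even against adversaries (Bai et al., 2022; Fiegel et al., 2023; Zhang, 2026). Logarithmic factors can be removed in multi-armed bandits (Audibert & Bubeck, 2009), but not in general horizon-free tabular MDPs (Chen, 2026). We show that they can be removed in stochastic trees, even under a hard constraint.

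Several of our ingredients come from earlier work:

- We mix with the safe strategy as Bernasconi et al. (2022) do. Weighting errors by the mixing probability, and first searching for a better safe strategy, appear in Zuo & Stradi (2026).
- Balanced exploration of trees is used by Farina et al. (2021) and Bai et al. (2022).
- Using a log-barrier to offset the estimation error of the comparator follows the spirit of Agarwal et al. (2014) and Lee et al. (2020). Zhang (2026) centers a different regularizer at averages of past play.
- Our soft-threshold index adapts the idea of Audibert & Bubeck (2009).
- The lower bounds use the change-of-measure arguments of Auer et al. (2002) and Mannor & Tsitsiklis (2004).

## 2. Preliminaries

A *sequential decision making process with costs* (SDMC) is a known finite tree with three kinds of nodes. At a *decision node*, the agent picks a child. At an *observation node*, a child is drawn from an unknown fixed distribution. At a *terminal node* $z$, a utility $U_z$ and a cost $C_z$ in $[0,1]$ are drawn from an unknown fixed distribution. We write $\rho(z)$ for the product of the environment's probabilities on the path to $z$.

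**Strategy Representation.** Let $\sigma(k)$ be the sequence of the agent's decisions (node–action pairs) leading to node $k$. Let $\Sigma$ be the set of sequences, including the empty one $\varnothing$, and let $N=|\Sigma|$. The set $\mathcal X$ of sequence-form strategies consists of the vectors $x\in[0,1]^\Sigma$ with $x[\varnothing]=1$ and $x[\sigma(i)]=\sum_a x[(i,a)]$ at every decision node $i$. Playing $x$ reaches $z$ with probability $x[\sigma(z)]\rho(z)$.

**Expected Losses and Costs.** We call $1-U_z$ the *loss*, and we define
$$p[\sigma]=\sum_{z:\sigma(z)=\sigma}\rho(z),\qquad \ell[\sigma]=\sum_{z:\sigma(z)=\sigma}\rho(z)\,\mathbb E[1-U_z],\qquad \omega[\sigma]=\sum_{z:\sigma(z)=\sigma}\rho(z)\,\mathbb E[C_z].$$
A strategy $x$ has expected loss $\ell^\top x$ and expected cost $\omega^\top x$. Moreover, $0\le\ell,\omega\le p\le1$ and $p^\top x=1$. Inequalities, ratios, and scalar functions of vectors are entrywise.

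**Width.** Set $W(z)=1$ at terminal nodes. Let $W(k)$ be the sum of the children's values at a decision node, and their maximum at an observation node. The *width* $W$ is the value at the root. It is the largest number of terminal nodes reachable in a deterministic environment, so $W\le N$.

The *balanced strategy* $\mu$ moves from a decision node $k$ to its child $k'$ with probability $W(k')/W(k)$. Induction from the root gives $\mu[\sigma(k)]\ge W(k)/W$, and hence $\mu\ge1/W$.

## 3. Problem Formulation

In round $t\in[T]$, the agent plays $x_t\in\mathcal X$ and observes the terminal node $z_t$ with its realized utility and cost. Given a threshold $\gamma\in[0,1]$, let $x^\star$ minimize $\ell^\top x$ over the strategies with $\omega^\top x\le\gamma$. The regret and the cumulative violation are
$$R_T=\sum_{t=1}^T\ell^\top(x_t-x^\star),\qquad V_T=\sum_{t=1}^T(\omega^\top x_t-\gamma)^+ .$$

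The *soft-threshold* problem asks to keep both small under the following assumption.

**Assumption 1.** *The agent knows $x^\diamond\in\mathcal X$ with $\omega^\top x^\diamond\le\gamma$.*

An algorithm is *$\delta$-safe* if $\mathbb P\{V_T=0\}\ge1-\delta$ on every admissible instance. The *hard-threshold* problem asks for a $\delta$-safe algorithm with small regret. Assumption 1 does not suffice for this (Bernasconi et al., 2022, Theorem 1), so it is strengthened.

**Assumption 2.** *The agent knows $x^\diamond\in\mathcal X$ and $\lambda\in(0,1]$ with $\omega^\top x^\diamond\le\gamma-\lambda$.*

Throughout, $\delta\in(0,1)$ and
$$L=\log(10/\delta)>2,\qquad D=N+WL .$$
If payoffs range over an interval of length $\Delta$, rescaling multiplies the bound of Theorem 1 by $\Delta$ and that of Theorem 3 by $\Delta^2$. Proofs are deferred to the Appendix.

## 4. Parameters Estimation

### 4.1. Estimators

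Consider adaptively chosen strategies $y_1,\dots,y_T$, each played once. Let $\theta$ denote either $\ell$ or $\omega$. Let $S_s[\sigma]$ be the total realized loss (respectively, cost) of those among the first $s$ plays that end with sequence $\sigma$. We set
$$n_s=y_1+\dots+y_s,\qquad \bar y_s=n_s/s,\qquad \widehat\theta_s=S_s/n_s .$$
For $\zeta\in\mathbb R$, deviations are measured by
$$M^\sigma(\zeta)=\max_{0\le s\le T}\big\{\zeta S_s[\sigma]-(e^\zeta-1)\,\theta[\sigma]\,n_s[\sigma]\big\}.$$
These variables are dependent across sequences. Their tail bounds nevertheless multiply, because each play ends with exactly one sequence.

**Lemma 1.** *For every $B\subseteq\Sigma$ and all fixed $\zeta_\sigma\in\mathbb R$ and $g_\sigma\ge0$,*
$$\mathbb P\{M^\sigma(\zeta_\sigma)\ge g_\sigma\ \ \forall\sigma\in B\}\le\exp\Big(-\sum_{\sigma\in B}g_\sigma\Big).$$

### 4.2. High-Probability Confidence Bounds

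Let $s_0=\lceil\sqrt{DT}\rceil$. Before $y_1$, we run a *pilot* consisting of $s_0$ separate plays of $\mu$. If $h[\sigma]$ of them end with $\sigma$, we give $\sigma$ the weight
$$w[\sigma]=1+WL\,h[\sigma]/s_0 .$$
The weights sum to $D$, so $\langle f\rangle:=\frac1D\sum_\sigma w[\sigma]f[\sigma]$ is an average. Define
$$Q_s(x)=\big\langle(x/\bar y_s)^2\big\rangle,\qquad K_s=\big\langle x^\star/\bar y_s\big\rangle,\qquad \epsilon_s=13\sqrt{D/s}\,\log_2(2T/s).$$

**Lemma 2.** *Suppose that $2s_0\le T$ and that $y_s\ge\mu/2$ for $s\le2s_0$. With probability at least $1-\delta/2$, for both $\theta\in\{\ell,\omega\}$, all $2s_0\le s\le T$, and all $x\in\mathcal X$,*
$$(\theta-\widehat\theta_s)^\top x\le\epsilon_s\big(1+Q_s(x)\big),\tag{1}$$
$$(\widehat\theta_s-\theta)^\top x^\star\le\epsilon_s(1+K_s).\tag{2}$$

The logarithm in $\epsilon_s$ disappears on summation. Indeed, $\epsilon_s$ is decreasing, so
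$$\sum_{s=1}^T\epsilon_s\le13\sqrt{DT}\int_0^1\frac{\log_2(2/u)}{\sqrt u}\,du\le102\sqrt{DT}.\tag{3}$$

## 5. Soft–Threshold Problem

### 5.1. The Algorithm for the Soft–Threshold Problem

This problem needs no pilot, and we take $y_t=x_t$. Let $\eta=\sqrt{NL/T}$. For integers $j\ge0$, let $\eta_j=4^j\eta$ and $a_j=2^{1-j}L/\eta$. We use the optimistic estimates
$$\underline\theta_s=\max_{j:\ \eta_j\le1}\ \frac{(S_s-a_j)^+}{(1+\eta_j)(1+n_s)} .$$

> **Algorithm 1.** If $\eta>1$, always play $x^\diamond$. Otherwise, in round $t$, play a minimizer of $\underline\ell_{t-1}^\top x$ over $x\in\mathcal X$ subject to $\underline\omega_{t-1}^\top x\le\gamma+\eta$. If this LP is infeasible, play $x^\diamond$.

Individual entries of $\underline\theta_s$ may exceed those of $\theta$. The analysis only needs the total excess at $x^\star$ to be at most $\eta$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies $\max\{R_T,V_T\}\le36\sqrt{NT\log(10/\delta)}$.*

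### 5.2. Lower Bound for the Soft–Threshold Problem

For $J\ge1$ and $A\ge2$, let $\mathcal T_{J,A}$ be the following tree. At the root, the agent either forfeits, which ends the round, or enters. After entering, it observes one of $J$ signals and takes one of $A$ final actions. Here $N=JA+3$ and $W=A+1$, so these trees realize every size and width up to constant factors.

**Theorem 2.** *Let $\delta\le1/100$. For every $J,A,T$ and every algorithm, there is an instance on $\mathcal T_{J,A}$ satisfying Assumption 1 in which, with probability at least $4\delta$,*
$$R_T\ge\frac T{16}\qquad\text{or}\qquad V_T\ge\frac1{200}\min\Big\{T,\sqrt{T\big(N+W\log(1/\delta)\big)}\Big\}.$$

Taking $J=1$ shows that Theorem 1 is optimal as a function of $N$, $T$, and $\delta$.

## 6. Hard–Threshold Problem

### 6.1. The Algorithm for the Hard–Threshold Problem

The algorithm has two layers. The inner layer issues *queries* $(y,\bar v)$, where $y$ is a strategy to be sampled and $\bar v\in[0,1]$ is a claimed bound on its violation. The outer layer answers each query by playing a mixture of $y$ and $x^\diamond$.

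> **Algorithm 2** (with a parameter $\beta\in(0,1]$).
>
> *Queries.* Each query is issued after the previous one has been answered.
> 1. Issue $(\mu,1)$ a total of $s_0$ times, and compute $w$ from the answers.
> 2. Let $\nu$ maximize $\langle\log x\rangle$ over $\mathcal X$. For $s=1,\dots,2s_0$, issue $(y_s,1)$ with $y_s=(\mu+\nu)/2$.
> 3. For $s=2s_0,\dots,T-1$, let $F_s(x)=\beta\,\widehat\ell_s^\top x+(\widehat\omega_s^\top x-\gamma)^+$, and issue
> $$y_{s+1}\in\arg\min_{x\in\mathcal X}\ F_s(x)+\epsilon_s\big\langle(x/\bar y_s)^2-86\log(x/\bar y_s)\big\rangle,$$
> $$\bar v_{s+1}=\min\big\{1,\ (\widehat\omega_s^\top y_{s+1}-\gamma)^++\epsilon_s\big(1+Q_s(y_{s+1})\big)\big\}.$$
>
> *Play.* In round $t$, let $(y,\bar v)$ be the pending query and let $\alpha_t=\lambda/(\lambda+\bar v)$. Play
> $$x_t=\alpha_t\,y+(1-\alpha_t)\,x^\diamond .$$
> With probability $\alpha_t\,y[\sigma(z_t)]/x_t[\sigma(z_t)]$, accept the feedback as the answer to the query. Otherwise, discard it.

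The inner layer has at least $T$ queries, so it never runs out. Its optimization problems are convex, and their solutions have positive entries.

A round reaches $z$ and is accepted with probability $\alpha_t\,y[\sigma(z)]\rho(z)$. Hence it is accepted with probability $\alpha_t$, and an accepted answer is distributed as one play of $y$. For the analysis, we let the interaction continue past round $T$ until all queries are answered. Section 4 then applies to the answers.

The key step is the following lemma.

**Lemma 3.** *Let $c_0=11000$. With probability at least $1-\delta/2$, every query satisfies $\omega^\top y-\gamma\le\bar v$, and every initial segment of the queries satisfies*
$$\sum\big[\beta\,\ell^\top(y-x^\star)+\bar v\big]\le c_0\sqrt{DT}.$$

**Theorem 3.** *Under Assumption 2, for every SDMC, $T\ge1$, and $\delta\in(0,1)$, Algorithm 2 with $\beta=\lambda$ guarantees that, with probability at least $1-\delta$, both $V_T=0$ and*
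$$R_T\le\frac{2c_0+4}{\lambda}\sqrt{T\big(N+W\log(10/\delta)\big)} .$$

We have not optimized the constant. The lemma also lets us adapt to the unknown best margin $\lambda^\star=\gamma-\min_{x\in\mathcal X}\omega^\top x$.

**Corollary 1.** *Let $D^\star=N+W\log\big(10\log(4/\lambda^\star)/\delta\big)$. Under Assumption 2, an algorithm that does not know $\lambda^\star$ guarantees that, with probability at least $1-\delta$, both $V_T=0$ and*
$$R_T=O\Big(\frac{\sqrt{DT}}{\lambda^\star}+\frac{D^\star}{\lambda\lambda^\star}\Big).$$

### 6.2. Lower Bound for the Hard–Threshold Problem

**Theorem 4.** *Let $\delta\le1/100$ and $\lambda\in(0,1/2]$. For every $J,A,T$ and every $\delta$-safe algorithm, there is an instance on $\mathcal T_{J,A}$ satisfying Assumption 2 in which, with probability at least $3\delta$,*
$$R_T\ge\frac1{200}\min\Big\{T,\ \frac1\lambda\sqrt{T\big(N+W\log(1/\delta)\big)}\Big\}.$$

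Since $R_T\le T$ always holds, Theorems 3 and 4 determine the worst-case rate over trees of a given size and width. Particular trees may be easier.

## 7. Application to Sequential Games

Playing against a fixed opponent under a utility constraint is an SDMC (Bernasconi et al., 2022, Section 8). In card games, the deal is a signal, so a larger deck increases $N$ without increasing $W$. For example, the first player of Kuhn poker with $n$ ranks and a forfeit action at the root has $N=4n+3$ and $W=4$. Theorem 3 gives regret $O(\sqrt{T(n+L)}/\lambda)$, compared with the earlier $O(n\sqrt{TL}/\lambda+n^3L/\lambda^4)$.

## 8. Conclusions and Future Works

We determined the minimax regret of the hard-threshold problem up to universal constants, showing that the confidence level enters only through the width of the tree. Two questions remain open. One is whether $NL$ can be replaced by $N+WL$ in Theorem 1. The other is to find the exact rate for each individual tree.

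# Appendix

In computations involving a single sequence, we drop the index $\sigma$. Sequences with $\theta[\sigma]=0$ have $S_s[\sigma]=0$ almost surely. They contribute no estimation error and are ignored.

## A. Proofs Omitted from Section 4

**Proof of Lemma 1.** For $\sigma\in B$, take the process inside the maximum defining $M^\sigma(\zeta_\sigma)$ and freeze it when it first reaches $g_\sigma$. Call the result $Z^\sigma_s$.

Before play $s+1$, set $\zeta'_\sigma=\zeta_\sigma$ for the unfrozen $\sigma\in B$, and $\zeta'_\sigma=0$ otherwise. Let that play end with sequence $\tilde\sigma$ and realized value $Y\in[0,1]$. By convexity, $e^{\zeta Y}\le1+(e^\zeta-1)Y$ for every real $\zeta$. Therefore
$$\mathbb E\big[e^{\zeta'_{\tilde\sigma}Y}\mid\text{past}\big]\le1+\sum_\sigma(e^{\zeta'_\sigma}-1)\theta[\sigma]y_{s+1}[\sigma]\le\exp\Big(\sum_\sigma(e^{\zeta'_\sigma}-1)\theta[\sigma]y_{s+1}[\sigma]\Big).$$
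Thus $\exp(\sum_{\sigma\in B}Z_s^\sigma)$ is a supermartingale starting at $1$. On the event in the statement, its final value is at least $\exp(\sum_{\sigma\in B}g_\sigma)$. Markov's inequality gives the claim. □

**Proof of Lemma 2.** Fix $\theta$ and an integer $j\ge1$, and let $m=2^{1-j}T$. Consider the *block* of integers $s\ge2s_0$ in $(m/2,m]$, assumed nonempty. Put
$$\eta=\sqrt{D/m},\qquad\kappa=\frac L{8\eta}.$$
Since $2s_0\le T$, we have $s_0\ge D$, so $\eta\le1$. Since $WL\le D$, we have $8\kappa\le L\sqrt{T/D}\le s_0/W$. Every $s$ in the block therefore satisfies
$$8\kappa\le\frac{s_0}W\le n_s\le m,\qquad\frac1{\eta s}\le\frac{2\eta}D,\qquad13j\eta\le\epsilon_s.\tag{4}$$

**The pilot.** Call $\sigma$ *underweighted* if $h<s_0p/(2W)$. If it is not underweighted, then $w\ge Lp/2$. For $B\subseteq\Sigma$, write $p(B)=\sum_{\sigma\in B}p[\sigma]$. The count $\sum_{\sigma\in B}h[\sigma]$ is binomial with mean at least $s_0p(B)/W$. The Chernoff bound and (4) give
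$$\mathbb P\{\text{all }\sigma\in B\text{ are underweighted}\}\le e^{-s_0p(B)/(8W)}\le e^{-\kappa p(B)}.\tag{5}$$
Let $\Gamma_\sigma=e^{\kappa p[\sigma]}$ if $\sigma$ is underweighted, and $\Gamma_\sigma=1$ otherwise.

**A product bound.** Let $X_\sigma\ge0$ be random variables. Let $\zeta_\sigma(u)$, $g_\sigma(u)\ge0$, and $\varphi_\sigma(u)\ge0$ be functions of $u>0$ determined by the pilot. Suppose that

- $X_\sigma>u$ implies $M^\sigma(\zeta_\sigma(u))\ge g_\sigma(u)$, and
- $\int_0^\infty\varphi_\sigma e^{-g_\sigma}\,du\le b_\sigma\Gamma_\sigma$ for deterministic numbers $b_\sigma$.

We claim that
$$\mathbb E\prod_\sigma\Big(1+\int_0^{X_\sigma}\varphi_\sigma\,du\Big)\le\exp\Big(2\sum_\sigma b_\sigma\Big).\tag{6}$$
Write each integral as $\int_0^\infty\varphi_\sigma(u)\mathbb 1\{X_\sigma>u\}\,du$ and expand the product over subsets of $\Sigma$. By Fubini's theorem and Lemma 1, the expectation conditional on the pilot is at most
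$$\prod_\sigma(1+b_\sigma\Gamma_\sigma)\le\prod_\sigma\big(1+b_\sigma+b_\sigma e^{\kappa p[\sigma]}\mathbb 1\{\sigma\text{ is underweighted}\}\big).$$
Expanding again and using (5) bounds its expectation by $\prod_\sigma(1+2b_\sigma)$. This proves (6).

**Proof of (1).** Let $X=\max_s\eta\big((1-\eta)\theta n_s-S_s\big)^+$, where $s$ ranges over the block. Suppose that $X>u$, and set $\xi=2\eta+u/(\eta pm)$. We use $1-e^{-\xi}\ge\xi-\xi^2/2$ and $\theta n_s\le pm$. At a maximizing $s$,
$$-\xi S_s+(1-e^{-\xi})\theta n_s\ge\xi\Big(\frac u\eta-\Big(\frac\xi2-\eta\Big)\theta n_s\Big)\ge\frac{\xi u}{2\eta}=u+\frac{u^2}{2Dp}=:g(u).$$
Hence $M(-\xi)\ge g(u)$.

Let $d=L/(8Dw)$ and $\varphi(u)=2d\,u\,e^{du^2}\mathbb 1\{du^2<\kappa p\}$. Then
$$1+\int_0^X\varphi=e^{\kappa Y},\qquad\text{where }Y=\min\Big\{p,\frac{\eta X^2}{Dw}\Big\}.$$
If $\sigma$ is not underweighted, then $d\le1/(4Dp)$. If it is, then $e^{du^2}\le\Gamma$ on the support of $\varphi$. In both cases $\varphi(u)e^{-g(u)}\le2d\,\Gamma\,ue^{-u}$, whose integral is $2d\,\Gamma\le\Gamma L/(4D)$.

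By (6) and $N\le D$, we get $\mathbb E\exp(\kappa\sum_\sigma Y_\sigma)\le e^{L/2}$. Thus, with probability at least $1-e^{-jL}$,
$$\sum_\sigma Y_\sigma\le(j+\tfrac12)L/\kappa\le12j\eta .$$

Now take any $x\in\mathcal X$ and any $s$ in the block, and let $r=x/\bar y_s$. We have both $\theta-\widehat\theta_s\le p$ and $\theta-\widehat\theta_s\le\eta\theta+X/(\eta n_s)$. By (4) and $2rX\le wr^2+X^2/w$,
$$x(\theta-\widehat\theta_s)\le\eta x\theta+\min\Big\{p,\frac{2\eta rX}D\Big\}\le\eta x\theta+\frac{\eta wr^2}D+Y .$$
The sum over $\sigma$ is at most $\eta\big(1+Q_s(x)+12j\big)\le\epsilon_s\big(1+Q_s(x)\big)$.

**Proof of (2).** Let $a=4w/\eta\ge4$, and now let $X=\max_s(\widehat\theta_s-\theta-a/n_s)^+$ over the block. If $X>u$, then $S_s>a+(\theta+u)n_s$ for some $s$ in the block. Take $\zeta=\log(1+u/p)$, so that
$$\theta(e^\zeta-1-\zeta)\le p\,\zeta(e^\zeta-1)/2=\zeta u/2 .$$
Together with (4), this gives
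$$M(\zeta)\ge\zeta(a+n_su/2)\ge\zeta(a+4\kappa u)=:g(u).$$

We check that $e^{\kappa u-g(u)}\le\Gamma e^{-a\zeta/2}$ in each of three cases:

- If $u\ge p$, then $4\zeta\ge1$, so $\kappa u-g(u)\le-a\zeta$.
- If $u<p$ and $\sigma$ is underweighted, then $e^{\kappa u}\le\Gamma$.
- If $u<p$ and $\sigma$ is not underweighted, then $\kappa p\le a/16$ and $u/p\le2\zeta$, so $\kappa u\le a\zeta/8$.

Take $\varphi(u)=x^\star\kappa e^{\kappa u}$. Since $a/2-1\ge a/4\ge1/\eta$,
$$\int_0^\infty\varphi e^{-g}\le x^\star\kappa\,\Gamma\int_0^\infty(1+u/p)^{-a/2}du=\frac{x^\star\kappa\,\Gamma p}{a/2-1}\le\Gamma\,\frac{x^\star pL}8 .$$
As $x^\star\in[0,1]$, convexity gives $e^{\kappa x^\star X}\le1+\int_0^X\varphi$. By (6) and $p^\top x^\star=1$, we get $\mathbb E\exp(\kappa\sum_\sigma x^\star[\sigma]X_\sigma)\le e^{L/4}$. Thus $\sum_\sigma x^\star[\sigma]X_\sigma\le10j\eta$ with probability at least $1-e^{-jL}$. On this event, by (4),
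$$(\widehat\theta_s-\theta)^\top x^\star\le10j\eta+\frac{4D}{\eta s}K_s\le10j\eta+8\eta K_s\le\epsilon_s(1+K_s).$$

**Total failure probability.** Over both inequalities, both choices of $\theta$, and all blocks, the failure probability is at most $4\sum_{j\ge1}e^{-jL}\le5e^{-L}=\delta/2$. □

## B. Proofs Omitted from Section 5

**Proof of Theorem 1.** If $\eta>1$, then $V_T=0$ and $R_T\le T\le\eta T$. Assume $\eta\le1$ and fix $\theta\in\{\ell,\omega\}$. Call $j$ *active* if $\eta_j\le1$. For active $j$, we have $a_j\ge2$ and $a_j\log(1+\eta_j)\ge a_j\eta_j/2=2^jL$.

**Optimism.** Suppose that the $j$-th term defining $\underline\theta_s$ exceeds $(1+u)\theta$ for some $s$, where $u\ge0$. Then $S_s>a_j+e^\zeta\theta n_s$ with $e^\zeta=(1+\eta_j)(1+u)$. Since $\zeta e^\zeta\ge e^\zeta-1$, it follows that $M(\zeta)\ge\zeta a_j$. By Lemma 1, this has probability at most $e^{-2^jL}(1+u)^{-a_j}$. Integrating over $u$ and summing over active $j$,
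$$\mathbb E\max_s(\underline\theta_s-\theta)^+\le\theta\sum_j\frac{e^{-2^jL}}{a_j-1}\le\frac{\theta\eta}L\sum_j2^je^{-2^jL}\le\theta\eta e^{-L}.$$
By Markov's inequality and $\theta^\top x^\star\le1$, with probability at least $1-e^{-L}$,
$$\underline\theta_s^\top x^\star\le\theta^\top x^\star+\eta\qquad\text{for all }s.\tag{7}$$

**Cumulative Error.** Let $G=\max_j2^{-j}M(-\eta_j)\ge0$ over active $j$, and let $H=(G-L)^+$. Lemma 1 gives $\mathbb P\{G>g\}\le2e^{-g}$ for $g\ge1$, so $\mathbb EH^{3/2}\le3e^{-L}$. Hence $\sum_\sigma H_\sigma^{3/2}\le N$ with probability at least $1-3e^{-L}$. Assume that this holds.

Write $\Lambda=\theta(1+n_s)$. For active $j$, the definition of $G$ gives $S_s\ge(1-\eta_j)\Lambda-1-2^{-j}G/\eta$. Since $1\le a_j/2$, we obtain
$$(1+n_s)(\theta-\underline\theta_s)\le2\eta_j\Lambda+2^{-j}(3L+G)/\eta .$$
This also holds for inactive $j$, because the left side is at most $\Lambda$.

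Let $\tau=T/N$, so that $(3L+G)/\eta\le(4+H/2)\eta\tau$. Choose the largest $j$ with $8^j\le\max\{1,\tau/\Lambda\}$. Then $4^j\le1+(\tau/\Lambda)^{2/3}$ and $2^{-j}\le2(\Lambda/\tau)^{1/3}$, which yields
$$\theta-\underline\theta_s\le2\eta\theta+(10+H)\,\eta\,\tau^{2/3}\theta^{1/3}(1+n_s)^{-2/3}.$$
For each sequence, $\sum_tx_t(1+n_{t-1})^{-2/3}\le\int_0^{n_T}u^{-2/3}du=3n_T^{1/3}$. Moreover, $\theta^\top n_T\le T$. By the inequalities of Hölder and Minkowski,
$$\sum_{t=1}^T(\theta-\underline\theta_{t-1})^\top x_t\le2\eta T+3\eta\tau^{2/3}\cdot11N^{2/3}T^{1/3}=35\eta T.\tag{8}$$

**Regret and Violation.** With probability at least $1-8e^{-L}\ge1-\delta$, (7) and (8) hold for both $\ell$ and $\omega$. By (7), $x^\star$ is then feasible for every LP. Hence $\underline\ell_{t-1}^\top x_t\le\ell^\top x^\star+\eta$ and $\underline\omega_{t-1}^\top x_t\le\gamma+\eta$. The derivation of (8) bounds each entry of $\theta-\underline\theta_{t-1}$ by a nonnegative quantity, so (8) also holds with $(\theta-\underline\theta_{t-1})^+$. Summing over rounds gives $R_T,V_T\le36\eta T$. □

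The two lower bounds share a construction. Fix $\lambda\in[0,1/2]$, set $\gamma=1/2$, and let
$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac{N+W\log(1/\delta)}{128\,T}}\Big\}.$$
On $\mathcal T_{J,A}$, let $x^\diamond$ be the forfeit strategy, with utility $0$ and cost $1/2-\lambda$. All other terminal nodes have utility $1$ and Bernoulli costs.

An instance is specified by the signal distribution and a vector $\pi\in[A]^J$. After signal $j$, action $\pi_j$ is *cheap*, with mean cost $1/2$. The other actions are *expensive*, with mean cost $1/2+\varepsilon$. Let $f_t$ and $b_t$ be the probabilities that $x_t$ forfeits and that it takes an expensive action. Then
$$R_T=\sum_tf_t,\qquad\omega^\top x_t-\gamma=\varepsilon b_t-\lambda f_t.\tag{9}$$

**Lemma 4.** *If $\delta\le1/100$, then for every algorithm there is such an instance with $\mathbb P\{\sum_t(f_t+b_t)\ge T/8\}\ge4\delta$.*

*Proof.* Let $\bar x=\frac1T\sum_tx_t$, and let $\rho_j$ be the probability of signal $j$. The event in the statement is $\{g\le7/8\}$, where $g=\sum_j\rho_j\,\bar x[(j,\pi_j)]$. We use two bounds:
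$$\mathrm{kl}(\tfrac12+\varepsilon,\tfrac12)\le4\varepsilon^2,\qquad\varepsilon^2\le\frac{A\max\{J,\log(1/\delta)\}}{32\,T}.$$
The second follows from $N\le\frac52JA$ and $W\le\frac32A$.

*Case $J\ge\log(1/\delta)$.* Take uniform signals. Let $\mathbb P_{\pi,j}$ be the law of the interaction when action $\pi_j$ after signal $j$ is made expensive. This law does not depend on $\pi_j$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\pi,j}\,\|\,\mathbb P_\pi)\le\frac{4\varepsilon^2T}J\,\mathbb E_{\pi,j}\bar x[(j,\pi_j)]\le\frac A8\,\mathbb E_{\pi,j}\bar x[(j,\pi_j)].$$
Since $\sum_a\bar x[(j,a)]\le1$, the inequalities of Pinsker and Jensen bound the average of $\mathbb E_\pi\bar x[(j,\pi_j)]$ over $\pi_j$ by $1/A+1/4\le3/4$. Hence some $\pi$ has $\mathbb E_\pi g\le3/4$. Markov's inequality gives $\mathbb P_\pi\{g\le7/8\}\ge1/7\ge4\delta$.

*Case $J<\log(1/\delta)$.* Let signal $1$ have probability one, and let $\mathbb P_0$ be the law when all final actions are expensive. Choose $\pi_1$ with $\mathbb E_0\bar x[(1,\pi_1)]\le1/A$, and let $E=\{\bar x[(1,\pi_1)]\le7/8\}$. Then $\mathbb P_0(E)\ge3/7$. By data processing and the chain rule,
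$$\tfrac37\log\frac1{\mathbb P_\pi(E)}-\log2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pi)\le\frac{4\varepsilon^2T}A\le\tfrac18\log\frac1\delta .$$
Thus $\mathbb P_\pi(E)\ge2^{-7/3}\delta^{7/24}\ge4\delta$. □

**Proof of Theorem 2.** Take $\lambda=0$. On the event of Lemma 4, one of $\sum_tf_t$ and $\sum_tb_t$ is at least $T/16$. By (9), either $R_T\ge T/16$ or $V_T\ge\varepsilon T/16$. The claim follows since $16\sqrt{128}<200$. □

## C. Proofs Omitted from Section 6

**Proof of Lemma 3.** Call $\chi=\beta\,\ell^\top(y-x^\star)+\bar v\le2$ the *charge* of a query. The $3s_0$ queries of steps 1 and 2 have $\bar v=1$, which is always a valid bound. Their charges sum to at most $6s_0\le12\sqrt{DT}$. If $2s_0>T$, there are no further queries.

Otherwise, we work on the event of Lemma 2. By (1), each $\bar v_{s+1}$ is valid. Fix $s\ge2s_0$, and write $y=y_{s+1}$, $r=y/\bar y_s$, and $q=x^\star/\bar y_s$.

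**One Query.** Apply (1) and (2) to both $\ell$ and $\omega$, and use $\beta\le1$ and $\omega^\top x^\star\le\gamma$. This gives
$$\beta\,\ell^\top y+\bar v_{s+1}\le F_s(y)+2\epsilon_s\big(1+\langle r^2\rangle\big),\qquad F_s(x^\star)\le\beta\,\ell^\top x^\star+2\epsilon_s\big(1+\langle q\rangle\big).$$
The function $F_s$ is convex, and the regularizer is differentiable at $y$. First-order optimality in the direction $x^\star-y$ therefore gives
$$F_s(y)-F_s(x^\star)\le\epsilon_s\big\langle(2r-86/r)(q-r)\big\rangle=\epsilon_s\big\langle q(2r-86/r)-2r^2+86\big\rangle .$$
When we add the three inequalities, the terms in $\langle r^2\rangle$ cancel. Since $2r+86/r\ge2\sqrt{172}>26$,
$$\chi_{s+1}\le90\epsilon_s+\epsilon_s\big\langle q(2r+2-86/r)\big\rangle\le90\epsilon_s+8\epsilon_s\big\langle q(r/2-3)\big\rangle.\tag{10}$$

**A Potential.** Let $\Phi_s=sK_s=\langle s^2x^\star/n_s\rangle\ge0$. We have $n_{s+1}=n_s(1+r/s)$. Also $r\le s$, because $n_s\ge s_0/W\ge1$. Hence
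$$\Phi_s-\Phi_{s+1}=\Big\langle q\,\frac{sr-2s-1}{s+r}\Big\rangle\ge\big\langle q(r/2-3)\big\rangle .$$
Since $\epsilon_s$ is decreasing, (10) becomes
$$\chi_{s+1}\le90\epsilon_s+8(\epsilon_s\Phi_s-\epsilon_{s+1}\Phi_{s+1}).\tag{11}$$

**Summation.** First-order optimality of $\nu$ gives $\langle x^\star/\nu\rangle\le1$, so $K_{2s_0}\le2$. It follows that $\epsilon_{2s_0}\Phi_{2s_0}\le4s_0\epsilon_{2s_0}\le2\sum_{s\le T}\epsilon_s$. Telescoping (11) and using (3), the total charge of any initial segment is at most
$$12\sqrt{DT}+(90+16)\cdot102\sqrt{DT}\le c_0\sqrt{DT}.\qquad\square$$

The next lemma converts sums over queries into sums over rounds.

**Lemma 5.** *Let $I_t$ indicate that round $t$ is accepted, and let $\psi_t\in[0,2]$ be determined before round $t$. With probability at least $1-e^{-L}$, for all $t'$,*
$$\sum_{t\le t'}\alpha_t\psi_t\le2\sum_{t\le t'}I_t\psi_t+4L .$$

*Proof.* Since $1-e^{-u}\ge u/2$ on $[0,1]$, we have $\mathbb E[e^{-I_t\psi_t/2}\mid\text{past}]\le e^{-\alpha_t\psi_t/4}$. Apply Ville's maximal inequality to the nonnegative supermartingale $\exp\sum_{t\le t'}(\alpha_t\psi_t/4-I_t\psi_t/2)$. □

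**Proof of Theorem 3.** Let $(y,\bar v)$ be the query pending in round $t$, and let $\chi^{(t)}$ be its charge. We work on the event of Lemma 3 and on that of Lemma 5 with $\psi_t=(\chi^{(t)})^+$. Their intersection has probability at least $1-\delta$.

**Safety.** Since $\alpha_t\bar v=(1-\alpha_t)\lambda$,
$$\omega^\top x_t-\gamma\le\alpha_t\bar v-(1-\alpha_t)\lambda=0 .$$

**Regret Bound.** The strategy $x_t$ is feasible, and $\ell^\top(x^\diamond-x^\star)\le1$. With $\beta=\lambda$, this gives
$$0\le\ell^\top(x_t-x^\star)\le\alpha_t\,\ell^\top(y-x^\star)+1-\alpha_t=\alpha_t\chi^{(t)}/\lambda .$$
In particular, $\psi_t=\chi^{(t)}$. The queries answered by round $T$ form an initial segment, so Lemmas 5 and 3 give
$$\lambda R_T\le2c_0\sqrt{DT}+4L .$$
If $T\ge D$, then $L\le\sqrt{DT}$ and the claim follows. If $T<D$, then $R_T\le T\le\sqrt{DT}$. □

**Proof of Corollary 1.** We run stages $k=1,2,\dots$, cutting the whole interaction off at round $T$. Let $\delta_k=\delta/(2k(k+1))$, let $L_k$ and $D_k$ be the corresponding values of $L$ and $D$, and let $T_k=\lceil c_0^24^kD_k\rceil$.

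Stage $k$ runs Algorithm 2 with parameters $T_k$, $\delta_k$, and $\beta=1$ until $T_k$ queries are answered. It uses the cost in place of the loss, so its comparator has cost $\gamma-\lambda^\star$. Let $y^{(k)}$ be the average of the queried strategies, and let $m_k=\gamma-\omega^\top y^{(k)}$. Let $\widehat m_k$ be $\gamma$ minus the average accepted cost.

With probability at least $1-\delta_k$, all of the following hold:

- By Lemma 3, every round of the stage is safe, and the total charge is at most $2^{-k}T_k$. Both parts of each charge are nonnegative, so $m_k\ge\lambda^\star-2^{-k}$ and $\sum\bar v\le2^{-k}T_k$.
- By the Azuma–Hoeffding inequality, $|\widehat m_k-m_k|\le2^{-k}$.
- By Lemma 5 with $\psi_t=\lambda+\bar v$, for which $\alpha_t\psi_t=\lambda$, the stage lasts at most $2T_k+(2^{1-k}T_k+4L_k)/\lambda$ rounds.

The respective failure probabilities are at most $\delta_k/2$, $2e^{-L_k}$, and $e^{-L_k}$. Since $\sum_k\delta_k=\delta/2$, these facts hold in all stages with probability at least $1-\delta/2$.

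Stop at the first $k$ with $\widehat m_k\ge4\cdot2^{-k}$, and set $\lambda'=\widehat m_k-2^{-k}$. Then $\lambda'\le m_k$ and $\lambda^\star\le\lambda'+3\cdot2^{-k}\le2\lambda'$. The test succeeds once $2^k\ge6/\lambda^\star$, so the last stage has $2^k\le12/\lambda^\star$ and $D_k=O(D^\star)$. The stages therefore take
$$\sum_kO\big(D_k(4^k+2^k/\lambda)\big)=O\big(D^\star/(\lambda\lambda^\star)\big)$$
rounds, each with regret at most $1$. For the remaining rounds, apply Theorem 3 with safe strategy $y^{(k)}$, margin $\lambda'$, and confidence $\delta/2$. □

**Proof of Theorem 4.** Take the instance of Lemma 4 with the given $\lambda$. With probability at least $3\delta$, the event of that lemma holds and every round is safe. By (9), safety implies $b_t\le\lambda f_t/\varepsilon$. Hence
$$R_T=\sum_tf_t\ge\frac T8\cdot\frac\varepsilon{\varepsilon+\lambda}\ge\frac T{16}\min\Big\{1,\frac\varepsilon\lambda\Big\}.$$
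If $\varepsilon=1/2$, the minimum equals $1$, because $\lambda\le1/2$. Otherwise, substituting the value of $\varepsilon$ and using $16\sqrt{128}<200$ gives the claim. □
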